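# Self-Directed Linear Classification on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-directed learner is given a set of unlabeled points and predicts their labels one at a time, in an order that it chooses adaptively. Diakonikolas, Kontonis, Tzamos and Zarifis showed that a halfspace can be learned in this way with $O(d\log\log n)$ mistakes on $n$ random points of the sphere. We study whether this bound improves, or even survives, when the random points are replaced by evenly spaced ones.

We give two main results. First, on the $n$ integer points of a $d$-dimensional ball, with $n$ large in terms of $d$, the optimal mistake bound of a deterministic learner is
$$\Theta\Big(\frac{d^2}{\log d}\,\log\log n\Big).$$
A lattice is therefore harder than a random sample. The lower bound also holds on the grid $[N]^d$, where we show that the mistake bound is $\Theta(\log\log N)$ in every fixed dimension $d\ge2$. Second, every well-spread dataset, including every lattice ball and every near-optimal spherical code, forces $\Omega(d\log\log n)$ mistakes even from randomized learners.

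## 1 Introduction

In the mistake-bound model of Littlestone [Lit88], an adversary chooses the order of the examples. Self-directed learning [GRS93, GS94] hands this choice to the learner. The first geometric results in this model concerned grids. Goldman and Sloan [GS94] showed that axis-parallel boxes in $[N]^d$ can be learned with two mistakes, for all $N$ and $d$.

**Definition 1 (Self-Directed Linear Classification).** A finite set $X\subset\mathbb R^d$, known to the learner, is labeled by an unknown halfspace $\mathrm{sign}(w\cdot x-\theta)$. In each step the learner picks a new point of $X$, predicts its label, and is told the true label. We write $\mathrm{SD}(X)$ for the least $M$ such that some deterministic learner labels all of $X$ with at most $M$ mistakes for every halfspace.

**Halfspaces on a Grid.** In adversarial order, halfspaces on $[N]^d$ cost $\Theta(d^2\log N)$ mistakes [MT94]. To our knowledge, no better dependence on $N$ has been published for self-directed learners. The published lower bounds for halfspaces are linear in $d$ and do not grow with the size of the dataset [DH24].

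**Halfspaces on Random Data.** For $n$ uniformly random points of the sphere and a homogeneous target, [DKTZ23] obtained $O(d\log\log n)$ mistakes. The proof uses the fact that random points fill every thin wedge almost evenly. One might hope that evenly spaced points do at least as well. One might even hope that they remove the factor $\log\log n$, since they have no random gaps.

> *Are evenly spaced points as easy for a self-directed learner as random points? Can they be easier?*

We show that lattice points are strictly harder for deterministic learners, and that no well-spread dataset is easier.

### 1.1 Our Results and Techniques

Our first result determines the mistake bound on a lattice ball, in both parameters.

**Informal Theorem 2 (Lattice Data).** *Let $d\ge2$, and let $X$ be the set of the $n$ integer points in a ball of $\mathbb R^d$, where $n\ge n_0(d)$. Then $\mathrm{SD}(X)=\Theta\big(\frac{d^2}{\log d}\log\log n\big)$. The lower bound also holds for $X=[N]^d$, and $\mathrm{SD}([N]^d)=\Theta_d(\log\log N)$.*

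For $d\ge3$ the hard targets all pass through one point near the center of the ball. Seen from that point, the data are equidistributed on the sphere and the targets are homogeneous, as in [DKTZ23]. On a random dataset, a deterministic learner makes $O(d\log\log n)$ mistakes for *every* homogeneous target (Proposition 18). The extra factor $d/\log d$ is thus caused by the arithmetic of the data.

For the lower bound, the adversary plays with integer weight vectors from a sublattice of rank $r$ and forces $\lfloor r/3\rfloor$ mistakes. Suitable integer weights have a margin on every data point, so the adversary can then perturb them and continue in rank $r+1$. After $\Omega(d^2)$ mistakes it is left with a smaller instance of the original game. For the upper bound, the learner works in the directions in which the lattice is densest near the decision boundary, and updates the other directions only rarely.

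Our second result needs no arithmetic structure and applies to randomized learners.

**Informal Theorem 3 (Well-Spread Data).** *Suppose that for some $s>1$ and all $\delta$, only an $O(\delta^s)$ fraction of the pairs of points of $X$ span lines at angle at most $\delta$. Then every learner makes at least $\ln\ln n/\ln\frac{s+3}{s-1}-O_s(1)$ mistakes on some target.*

Lattice balls have $s=d$, and near-optimal spherical codes have $s=d-1$. No such design improves the order of the bound of [DKTZ23]. The condition $s>1$ is sharp, because equally spaced points on a half-circle cost two mistakes.

**Scope.** Our bounds have additive terms that depend on $d$, and we make no claims about running time. We leave two questions open. One is whether randomized learners also pay $d^2/\log d$ on lattices. The other is the exact dependence on $d$ for the grid $[N]^d$.

### 1.2 Related Work

The closest work is [DKTZ23]. Our Lemma 9 is an affine form of its main idea, that a mistake on the most confident example locates the target very precisely. Devulapalli and Hanneke [DH24] characterized the deterministic mistake bound by a game, and proved a lower bound of $4\lfloor d/3\rfloor$ for halfspaces. Self-directed learners are related to region queries in [KMT24]. The teaching dimension of halfspaces on $[N]^d$ behaves differently from the mistake bound: it is $\Theta_d(\log^{d-2}N)$ [CZ16].

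We borrow several ideas. The counting step in Lemma 7 is standard; compare the trade-off between queries and mistakes in [BE98]. The repeated choice of a badly approximable vector resembles Schmidt's game [Sch66]. Following the successive minima of a shrinking slab is the viewpoint of parametric geometry of numbers [SS13]. Recursing on a few lattice hyperplanes comes from Lenstra [Len83], and the greedy simplex in Lemma 11 from Betke and Henk [BH93]. Lemma 16 is similar in spirit to smoothed bounds on the number of Pareto optima [BV04].

**Conventions.** The symbols $O,\Omega,\Theta$ hide absolute constants. The symbols $O_d,\lesssim,\asymp$ hide constants that depend only on $d$. "Large" means larger than a suitable function of $d$. Appendix A states the lattice facts that we use.

## 2 A Lower Bound for Lattice Data

We first state the formal version of the lower bound in Informal Theorem 2. The case $d=2$ is covered in Section 4.

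**Theorem 4 (Lower Bound on Lattices).** *Let $d\ge3$. Let $X$ be $[N]^d$ or the set of integer points in a ball of radius $N$. Then*
$$\mathrm{SD}(X)\ \ge\ \frac{(d-1)(d-2)}{18\ln(d+2)}\,\ln\ln N-O_d(1).$$

### 2.1 Roadmap of the Proof of Theorem 4

**Counting in a Quotient.** There are $n^{O(d)}$ labelings, and the position of one mistake can reveal $\log n$ bits. Counting alone therefore gives only $\Omega(d)$ mistakes. We apply it many times. Weight vectors from a sublattice of rank $r$ see only an $r$-dimensional quotient of the data. Counting in this quotient gives $\Omega(r)$ mistakes and reveals nothing about the other $d-r$ directions.

**Keeping the Game Alive.** The adversary maintains a hyperplane that has a margin on all revealed points. We measure what remains of the game by the lattice width $W$ of the margin region. After each counting argument, the adversary moves to a random convex combination of the surviving weight vectors. This replaces $W$ by $W^{1-O(1/r)}$.

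**Restarting.** Running through $r=2,\dots,d$ forces $\Omega(d^2)$ mistakes and divides $\log W$ by $\mathrm{poly}(d)$. This can be repeated $\Omega(\log\log N/\log d)$ times.

### 2.2 Proof of Theorem 4

Translate $X$ and change $N$ by a factor $O_d(1)$. We may then assume that $X\subset\Lambda=(\mathbb Z+\frac12)^d$, that $|x|\le N$ on $X$, and that $X$ contains every point of $\Lambda$ of norm at most $c_dN$, for some $c_d>0$. All targets will be homogeneous.

Call $p\in\mathbb Z^d$ *odd* if the sum of its coordinates is odd. An odd vector satisfies $|p\cdot x|\ge\frac12$ for all $x\in\Lambda$. Call $w\in\mathbb R^d$ *safe* if $\ell(x)\,w\cdot x\ge\frac12$ for every point $x$ whose label $\ell(x)$ has been revealed. The safe vectors form a convex set.

For $w$ with $N|w|\ge1$, the margin region is described by an ellipsoid and its dual norm:
$$E_w=\{x:|x|^2/N^2+(w\cdot x)^2\le1\},\qquad \|p\|_w=\max_{x\in E_w}p\cdot x=\min_{t\in\mathbb R}\sqrt{t^2+N^2|p-tw|^2}.$$
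Let $W(w)$ be the minimum of $\|p\|_w$ over nonzero $p\in\mathbb Z^d$.

The norm $\|\cdot\|_w$ is obtained from $N|\cdot|$ by contracting the direction $w$ by the factor $\sqrt{1+N^2|w|^2}$. In particular $\|\cdot\|_w\le N|\cdot|$ and $1/\sqrt2\le\|w\|_w\le1$. If a subspace $U$ contains $w$ and is spanned by a lattice $\Gamma$ of rank $r$, then distances and covolumes in this norm satisfy
$$\mathrm{dist}_w(p,U)=N\,\mathrm{dist}(p,U),\qquad \det\nolimits_w\Gamma\asymp N^{r-1}\det\Gamma/|w|.\tag{1}$$

**Lemma 5 (Perturbation).** *Let $T\ge4$ and $\|w'-Tw\|_w\le T/8$. Then $\frac34T|w|\le|w'|\le\frac54T|w|$. If $x\in X$ and $\pm w\cdot x\ge\frac12$, then $\pm w'\cdot x\ge\frac12$ with the same sign. In particular, $w'$ is safe if $w$ is.*

*Proof.* Write $w'=tw+q$ with $|t-T|\le T/8$ and $|q|\le T/(8N)\le T|w|/8$. This gives the first claim. For the second, $\pm w'\cdot x\ge 7T/16-T/8\ge\frac12$. ∎

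Every update below has this form, so the condition $N|w|\ge1$ is preserved.

A *flag* is a chain $U_1\subset\dots\subset U_d=\mathbb R^d$ of rational subspaces with $\dim U_r=r$. Put $\Gamma_r=\mathbb Z^d\cap U_r$, and for $r\ge2$ put $Z_r=N\det\Gamma_r/\det\Gamma_{r-1}$. Thus $Z_r/N$ is the Euclidean distance between consecutive layers of $\Gamma_r$ parallel to $U_{r-1}$.

**Lemma 6 (Restart).** *Let $w$ be safe, with $W(w)\ge\Delta^4$ and $\Delta$ large. There are a flag and a safe vector $w_1\in U_1$ such that:*

1. *$\Gamma_1$ contains an odd vector;*
2. *$Z_r\gtrsim\Delta^4$ for all $r\ge2$;*
3. *$\det_{w_1}\Gamma_1\asymp\Delta$ and $W(w_1)\gtrsim\Delta$.*

*Proof.* Let $v_1,\dots,v_d$ be a reduced basis of $\mathbb Z^d$ for $\|\cdot\|_w$, and let $\lambda_1\le\dots\le\lambda_d$ be the successive minima. The odd vectors contain a coset of $2\mathbb Z^d$. So if $T$ is a large constant times $\lambda_d$, there is an odd $p$ with $\|p-Tw\|_w\le T/8$ outside the span of $v_1,\dots,v_{d-1}$. Set $U_r=\mathrm{span}(p,v_1,\dots,v_{r-1})$.

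The $d$ numbers $\det_w\Gamma_1$ and $\det_w\Gamma_r/\det_w\Gamma_{r-1}$ are at most $\|p\|_w$ and $\|v_{r-1}\|_w$, respectively. Their product is $\det_w\mathbb Z^d\asymp\prod_i\lambda_i$, and the product of these upper bounds is $\lesssim\prod_i\lambda_i$. Hence each bound is tight up to a factor $O_d(1)$. It follows that $Z_r\gtrsim\|v_{r-1}\|_w\ge\Delta^4$, and that $p$ is $O_d(1)$ times a generator of $\Gamma_1$.

Take $w_1=p/\Delta$. It is safe by Lemma 5, applied with $T/\Delta$. Since $\|p\|_{w_1}\asymp\Delta$, we have $\det_{w_1}\Gamma_1\asymp\Delta$. By (1), every integer vector outside $U_1$ has $\|\cdot\|_{w_1}$-norm at least $\min_rZ_r$. This gives the bound on $W(w_1)$. ∎

The next lemma is the main step.

**Lemma 7 (Raising the Rank).** *Fix the flag of Lemma 6. Let $2\le r\le d$ and $k=\lceil r/3\rceil$. Suppose that $w\in U_{r-1}$ is safe, $\det_w\Gamma_{r-1}\lesssim\Delta$, and $W(w)\ge W_0$, where $W_0$ is large and $W_0\le\Delta$. Then the adversary can force $\lfloor r/3\rfloor$ more mistakes, after which there is a safe $w'\in U_r$ with*
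$$\det\nolimits_{w'}\Gamma_r\lesssim\Delta,\qquad W(w')\gtrsim W_0^{k/(k+1)}.$$

*Proof.* Write $Z=Z_r$, so that $\Delta\lesssim Z^{1/4}$. Let $p_r$ generate $\Gamma_r$ modulo $\Gamma_{r-1}$.

*Many candidates.* A *candidate* is an odd vector $h\in p_r+\Gamma_{r-1}$ with $\|h-16Zw\|_w\le2Z$. Candidates are safe by Lemma 5.

By (1), the flat $p_r+U_{r-1}$ is at distance $Z$ from $16Zw$. The candidates are thus the points of a coset of an index-two sublattice of $\Gamma_{r-1}$ that lie in an $(r-1)$-dimensional ball of radius $\sqrt3Z$. All minima of $\Gamma_{r-1}$ are at least $1$, so by Fact 17 its covering radius is $\lesssim\Delta$. This is much less than $Z$, so there are $\gtrsim Z^{r-1}/\Delta$ candidates.

*Few different questions.* By Lemma 5, all candidates agree on $x\in X$ unless $|w\cdot x|<\frac12$. In that case $x\in\sqrt2E_w$. Let $g_1,\dots,g_r$ be a reduced basis of $\Gamma_r$. The labels that the candidates give to $x$ depend only on the numbers $g_i\cdot x$. These lie in $\frac12\mathbb Z$ and have absolute value at most $\sqrt2\|g_i\|_w$. So the disputed points fall into at most $m$ classes, where
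$$m\lesssim\prod_i\|g_i\|_w\asymp\det\nolimits_w\Gamma_r\lesssim\Delta Z.$$

*Forcing mistakes.* The adversary keeps the candidates that agree with its answers. It declares a mistake if at least a $1/(2m)$ fraction of them contradict the prediction, and confirms the prediction otherwise. It stops after $j=\lfloor r/3\rfloor$ mistakes, or when $X$ is exhausted.

Each class removes candidates at most once. So all the confirmations together lose a factor of at most $(1-1/(2m))^{-m}\le2$. The number of survivors is therefore
$$\gtrsim \frac{Z^{r-1}}{\Delta\,m^j}\gtrsim Z^{\,r-5(j+1)/4}.$$
Checking the three residues of $r$ modulo $3$ shows that $r-5(j+1)/4>k-1$ for all $r\ge2$. The candidates are $1$-separated in a ball of radius $2Z$, so a flat of dimension $k-1$ contains $\lesssim Z^{k-1}$ of them. Hence there are affinely independent survivors $h_0,\dots,h_k$. They are still safe, because they are odd and agree with the new answers.

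*A generic combination.* Let
$$w'=h_0+\sum_{i=1}^k\theta_i(h_i-h_0),$$
where the $\theta_i$ are independent and uniform in $[0,1/k]$. By convexity, $w'$ is safe, lies in $p_r+U_{r-1}$, and satisfies $\|w'-16Zw\|_w\le2Z$. Lemma 5 and (1) give $\det_{w'}\Gamma_r\asymp Z^{-1}\det_w\Gamma_r\lesssim\Delta$.

Put $W'=cW_0^{k/(k+1)}$, where $c=c(d)$ is small. Suppose that a nonzero $p\in\mathbb Z^d$ has $\|p\|_{w'}\le W'$. Then $N|p-tw'|\le W'$ for some real $t$ with $|t|\le W'$. Since $W'<Z_i$ for all $i$, the vector $p$ lies in $U_r$. So $p\in qp_r+\Gamma_{r-1}$ for an integer $q$, and taking distances to $U_{r-1}$ gives $|q-t|\,Z\le W'$. As $\|w'\|_w\le18Z$, we obtain
$$|q|\le2W',\qquad\|p-qw'\|_w\le19W'.$$
Here $q\ne0$, because $19W'<W(w)$.

Fix such a $q$, and work in the torus $\mathbb R^d/\mathbb Z^d$ with the metric induced by $\|\cdot\|_w$. We bound the probability that $qw'$ is within $19W'$ of zero. Let $G$ be the $k$-dimensional subtorus spanned by the integer vectors $h_i-h_0$. Each $q\theta_i$ has density at most $2k$ modulo $1$. So the law of $qw'$ is at most $(2k)^k$ times the Haar probability measure on $G$.

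A ball of radius $W_0/4$ embeds isometrically in the torus. Hence $G$ contains $\gtrsim(W_0/W')^k$ points at pairwise distances above $38W'$. The balls of radius $19W'$ around them are disjoint and have equal Haar measure. The probability is therefore $\lesssim(W'/W_0)^k$. Summing over $q$ gives a total of $\lesssim c^{k+1}$, which is less than $1$ for small $c$. So some choice of $w'$ has $W(w')>W'$.

*The data were not exhausted.* By Fact 17, some $x\in\Lambda$ lies in $O_d(1/W')\,E_{w'}$. Since $W'$ is large, $x\in X$ and $|w'\cdot x|<\frac12$. As $w'$ is safe, the label of $x$ has not been revealed. So the adversary stopped because it had forced $j$ mistakes. ∎

#### 2.2.1 Putting Everything Together: Proof of Theorem 4

A *phase* starts from a safe vector $w$ with $W=W(w)$ large. It applies Lemma 6 with $\Delta=W^{1/4}$, and then Lemma 7 for $r=2,\dots,d$. It forces at least $\sum_{r=2}^d(r-2)/3=(d-1)(d-2)/6$ mistakes.

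In step $r$ we have $k/(k+1)\ge r/(r+3)$, and
$$\prod_{r=2}^d\frac r{r+3}=\frac{24}{(d+1)(d+2)(d+3)}\ge\frac{24}{(d+2)^3}.$$
So the phase ends with a safe $w'$ such that $W(w')\gtrsim W^{6/(d+2)^3}$. For large $W$, this gives $W(w')\ge W^{1/(d+2)^3}$.

Initially $w=e_1/N$ is safe and $W(w)\ge N/\sqrt2$. The adversary can therefore play $\ln\ln N/(3\ln(d+2))-O_d(1)$ phases. It then answers according to a slight generic perturbation of the last safe vector. The learner is deterministic, so it makes the same mistakes when this target is fixed in advance. ∎

## 3 A Matching Self-Directed Learner

We now state the formal version of the upper bounds in Informal Theorem 2.

**Theorem 8 (Self-Directed Learner on Lattices).** *Let $d\ge2$ and $N\ge3$. Let $P\subset\mathbb R^d$ be a compact convex set of diameter at most $2N$, and let $X=P\cap\mathbb Z^d$. Then $\mathrm{SD}(X)=O_d(\log\log N)$. If $P$ is a ball, then*
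$$\mathrm{SD}(X)\le O\Big(\frac{d^2}{\log d}\log\log N\Big)+O_d(1).$$

Let the target be $\mathrm{sign}f$, with $f(x)=w\cdot x-\theta$, and let $H=\{f=0\}$. After a perturbation, $H$ contains no integer point.

A *lattice flat* is a set $F=x+V$, where $x\in\mathbb Z^d$ and $V$ is a rational subspace. Minima and widths in $F$ and $V$ refer to the lattice $L=\mathbb Z^d\cap V$. A set is *thin* if its lattice width is $O_d(1)$. We write $S_F=P\cap F\cap H$.

A *sweep* goes through an ordered list of points and predicts one fixed label, until it meets a point with the other label. Labels that are already known are looked up. A sweep costs at most one mistake.

### 3.1 Roadmap of the Proof of Theorem 8

**Shrinking a Slab.** The learner confines $H$ to ever narrower slabs. Once the slab is thin, the undetermined points lie on $O_d(1)$ lattice hyperplanes, and the learner recurses on them.

**Working in the Dense Directions.** The lattice may be much denser in some directions of the slab than in others. We call the logarithm of the density in a direction its *level*. In the subspace spanned by the directions of level at least $\beta$, one mistake improves the accuracy by a factor $e^{\Omega(\beta)}$. Transferring this accuracy to the whole space costs $d$ mistakes.

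A round makes $O(d)$ improvements and one transfer, which lets us group the levels by powers of $d$. Each of the $d$ levels passes through about $\log_d\log N$ groups. So there are $O(d\log_d\log N)$ rounds, each with $O(d)$ mistakes.

**Sharing Work Between Slices.** Parallel sections of a ball all have the same shape. In each dimension it therefore suffices to work on one slice.

### 3.2 Shrinking a Slab

**Lemma 9 (Paraboloid Sweep).** *Let points $(y,z)\in\mathbb R^\ell\times\mathbb R$ be labeled by $\mathrm{sign}(z-g(y))$, with $g$ affine. Suppose that the learner knows an affine $\hat g$ with $|\hat g-g|\le\delta$ on the unit ball. Let $\eta\le\frac12$. Suppose that for every $|y_0|\le\frac12$ there is a data point with $|y-y_0|\le\eta$ and $0<z-g(y)\le\eta\delta$. Then one sweep reduces the error to $8\sqrt\eta\,\delta$.*

*Proof.* Write $g-\hat g=\delta(a\cdot y+b)$, so that $|a|\le1$. Predict $-1$ on the points with $|y|\le1$, in increasing order of
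$$\frac{z-\hat g(y)}\delta+|y|^2=\frac{z-g(y)}\delta+\Big|y+\frac a2\Big|^2+\text{const}.$$
Compare the first positive point $(y^*,z^*)$ with the point provided for $y_0=-a/2$. This gives $0\le z^*-g(y^*)\le2\eta\delta$ and $|a+2y^*|\le2\sqrt{2\eta}$. So the learner knows one value of $g$ and its gradient, with total error at most $(2\eta+4\sqrt{2\eta})\delta\le8\sqrt\eta\,\delta$ on the unit ball. ∎

For a symmetric convex body $D\subset V$ and $j\ge0$, define the levels, the dense subspaces and the potential:
$$b_i(D)=\ln\frac1{\lambda_i(D)},\qquad U_j(D)=\mathrm{span}\big(L\cap e^{-d^j}D\big),\qquad\Phi(D)=\sum_i\sum_{j\ge0}\min\Big\{1,\frac{\max(b_i,0)}{d^j}\Big\}.$$
Since $\dim U_j$ is the number of levels that are at least $d^j$,
$$\sum_j\dim U_j(D)\le\Phi(D)\le\sum_j\dim U_j(D)+2d.\tag2$$

The potential does not increase when $D$ is shrunk or intersected with a rational subspace. It changes by $O_d(1)$ when $D$ is dilated by a factor $O_d(1)$. Put $J=\log_d\ln(2N)$. If $D\subseteq P-P$, then $U_j(D)=\{0\}$ for $j>J$, and $\Phi(D)\le d(J+3)$.

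A *foothold* in $F$ consists of a point $o$ and a centered ellipsoid $E\subset V$, such that $o+4E\subseteq P\cap F$ and $H$ meets $o+E$.

**Proposition 10 (Reaching a Thin Slab).** *Let $k=\dim F\ge2$. Suppose that the learner knows a foothold $(o,E)$ and a symmetric convex body $D$ with $E\cap w^\perp\subseteq D\subseteq E$. Then it can find a thin symmetric convex body $D'$ with $E\cap w^\perp\subseteq D'\subseteq D$. The number of mistakes is at most*
$$O(d)\,\big(\Phi(D)-\Phi(D')+J\big)+O_d(1).$$

*Proof.* Choose coordinates on $F$ in which $o=0$ and $E$ is the unit ball $B$. Scale $f$ so that its gradient $u$ is a unit vector. Put
$$\|v\|_\epsilon=\max(|v|,\,|u\cdot v|/\epsilon).$$
An *$\epsilon$-estimate* is an affine function $\hat f$ with $|\hat f-f|\le\epsilon$ on $4B$. Its gradient satisfies $|\hat u-u|\le\epsilon/4$. Fix a large constant $K$, and then a constant $j_0$ that is large in terms of $d$ and $K$.

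*Initialization.* If the width of $D$ is below a large constant, return $D$. Otherwise the covering radius of $L$ is small in the norm of $D$, and hence also in the Euclidean norm. The learner asks for the labels of a fine net of $O_d(1)$ lattice points in $3B$. The net has points of both labels near every point of $H\cap2B$, so this gives a $1/(2K)$-estimate.

Let $\alpha$ be the inradius of $D$, and let $a$ be a unit vector with $|a\cdot v|\le\alpha$ on $D$. Since $D\supseteq B\cap u^\perp$, the vector $a$ is within $2\alpha$ of $u$ or $-u$. Also $\alpha u\in D$. So the norm of $D$ is $\asymp\|\cdot\|_\alpha$.

If $\alpha$ is small, the first estimate fixes the sign of $a$. Some lattice point of $3B$ has $0<f\le\alpha$. Hence a sweep of $3B$ in increasing order of $a\cdot x$ finds a point with $0<f=O(\alpha)$, which gives an $O(\alpha)$-estimate. Whether or not $\alpha$ is small, the learner now has an $\epsilon_0$-estimate with $\epsilon_0\asymp\alpha$ and $\epsilon_0\le1/(2K)$. Put $D_0=D$.

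*The rounds.* Round $t$ starts with an $\epsilon_t$-estimate, with gradient $\hat u_t$, and a body $D_t$. Call a subspace *steep* if the projection of $\hat u_t$ onto it has length at least $K\epsilon_t$. The whole space $V$ is steep.

> **Round $t$.**
> 1. If $U_{j_0}(D_t)\ne V$, return $D'=D_t$.
> 2. Let $j_t$ be the largest $j$ for which $U_j(D_t)$ is steep. Put $U=U_{j_t}(D_t)$ and $\beta=d^{j_t}$.
> 3. Improve the estimate on one flat parallel to $U$, using at most $20d$ sweeps.
> 4. Transfer it to $F$ using $k$ sweeps. This gives an $\epsilon_{t+1}$-estimate with $\epsilon_{t+1}\le\epsilon_t/2$.
> 5. Set $D_{t+1}=D_t\cap\{v:|\hat u_{t+1}\cdot v|\le\epsilon_{t+1}\}$.

Each slab used in Step 5 contains $B\cap u^\perp$ and the set $\{\|v\|_{\epsilon_{t+1}}\le\frac12\}$. So $D_t\supseteq B\cap u^\perp$, and the norm of $D_t$ is $\asymp\|\cdot\|_{\epsilon_t}$, uniformly in $t$. The returned body has $\lambda_k\gtrsim1$, so it is thin by Fact 17. We now describe Steps 3 and 4, dropping the index $t$.

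*Step 3.* Let $\hat u_U$ be the projection of $\hat u$ onto $U$, and put $\xi=\hat u_U/|\hat u_U|^2$. Then $\hat u\cdot\xi=1$, $|\xi|\le1/(K\epsilon)$, and $|u\cdot\xi-1|\le1/K$.

Since $U_{j_0}=V$, the covering radius of $L$ in $\|\cdot\|_\epsilon$ is tiny. Take a lattice point close to the point of $\{\hat f=0\}$ nearest the origin, and move it along $\xi$ to a point $o'$ with $\hat f(o')=0$. Then $o'\in2B$, and $o'+U$ is a lattice flat.

Write points as $o'+y+z\xi$ with $y\perp\hat u$. The label is $\mathrm{sign}(z-g(y))$, where $g(y)=-f(o'+y)/(u\cdot\xi)$. We have $|g|\le2\epsilon$ for $|y|\le1$. Every lattice point with $|y|\le1$ and $|z|\le4\epsilon$ lies in $4B$, so it is a data point. For $\delta\le2\epsilon$ and $v=y+z\xi$,
$$\|v\|_\delta\asymp|y|+|z-\nabla g\cdot y|/\delta.\tag3$$
Indeed, $u\cdot v=(u\cdot\xi)(z-\nabla g\cdot y)$. The lengths $|v|$ and $|y|$ differ by at most $|z|/\epsilon$, which is at most a constant times either side of (3).

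On the flat $o'+U$, start from $\hat g=0$ and $\delta=2\epsilon$. Replacing $g$ by $\hat g$ in (3) gives an equivalent norm on $U$ that the learner can compute. The learner tests whether the lattice vectors of computed norm at most $e^{-\beta/2}$ span $U$.

If they do, the covering radius of $L\cap U$ is $\lesssim e^{-\beta/2}$. So Lemma 9 applies with $\eta\lesssim e^{-\beta/2}$. The learner applies it, replaces $\delta$ by $e^{-\beta/10}\delta$, and repeats. It stops when the test fails or after $20d$ sweeps.

The first test succeeds by the definition of $U$. The last sweep increases norms by a factor $\lesssim e^{\beta/10}$, so the covering radius of $L\cap U$ is still tiny at the final scale $\delta$.

*Step 4.* Let $\mu$ be a tiny constant that bounds two covering radii in the norm on the right of (3): that of $L$ at scale $2\epsilon$, and that of $L\cap U$ at the final scale $\delta$. Let $y_1,\dots,y_k$ be the vertices of a regular simplex in $\hat u^\perp$ with $|y_i|=\frac12$.

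For each $i$, choose a lattice point $q_i$ whose $y$-coordinate is within $\mu$ of $y_i$. Consider the data points of $q_i+U$ with $|y-y_i|\le2\mu$. One of them has $0<z-g(y)\le3\mu\delta$. On these points the learner knows $z-g(y)$ up to a common additive constant and an error of $3\mu\delta$. A sweep in the estimated order therefore finds a point with $0<z-g(y)\le9\mu\delta\le\delta$.

The $k$ points found have $|f|\le2\delta$, and they lie within $2\mu+4/K$ of the points $o'+y_i$. So they span a well-shaped simplex. The affine function with unit gradient that vanishes on them, oriented like $\hat f$, is an $\epsilon_{t+1}$-estimate with $\epsilon_{t+1}\asymp\delta$. Since Step 3 made at least one sweep, $\epsilon_{t+1}\le\epsilon_t/2$.

A round costs at most $21d$ mistakes. According to why Step 3 stopped, we have
$$U_{j_t}(D_{t+1})\ne U_{j_t}(D_t)\qquad\text{or}\qquad\ln(\epsilon_t/\epsilon_{t+1})\ge2d^{j_t+1}-O_d(1).\tag4$$

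*Counting the rounds.* The subspaces $U_j(D_t)$ only shrink as $t$ grows. Let $R$ be their total loss of dimension. By (2), $R\le\Phi(D)-\Phi(D')+2d$. There are at most $R$ rounds in which some $U_j$ changes.

A fixed subspace that is steep stays steep, because $\epsilon_{t+1}\le\epsilon_t/2$ and $|\hat u_{t+1}-\hat u_t|\le\epsilon_t/2$. So if $j_{t+1}<j_t$, then every $U_j$ with $j_{t+1}<j\le j_t$ has changed. The total decrease of $j_t$ is thus at most $R$. Since $0\le j_t\le J$, there are at most $R+J$ rounds with $j_{t+1}>j_t$.

In every remaining round, no $U_j$ changes and $j_{t+1}=j_t$. Write $j=j_t+1$. The subspace $U_j$ is steep neither before nor after the round. On it, the norms of $D_t$ and $D_{t+1}$ are therefore both $\asymp|\cdot|$. The levels that are at least $d^j$ are the levels of $L\cap U_j$, so they change by $O_d(1)$.

By (4) and Minkowski's second theorem, the sum of all levels falls by at least $2d^j-O_d(1)$. Hence the levels below $d^j$ fall by at least $d^j$ in total. They stay positive, because $U_{j_0}$ is unchanged. So $\Phi$ falls by at least $1$.

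Altogether there are at most $3(\Phi(D)-\Phi(D'))+J+4d$ rounds. ∎

### 3.3 Finding a Foothold and Slicing

For $\sigma\in\{\pm1\}$, let $P^\sigma=\{x\in P\cap F:\sigma f(x)\ge0\}$ and $X^\sigma=X\cap P^\sigma$.

**Lemma 11 (Centering).** *With $O_d(1)$ mistakes, the learner finds one of the following.*

* *(a) A label $\sigma$ such that $P^\sigma$ is thin or empty, and $O_d(1)$ lattice hyperplanes of $F$ that cover $X^\sigma$.*
* *(b) A foothold $(o,E)$ with $S_F\subseteq o+O_d(1)E$.*

*Proof.* One sweep maximizes any given function over $X^\sigma$. Start from any $x_0\in X^\sigma$. For $i=1,\dots,k=\dim F$, choose a nonzero affine function $\ell_i$ that vanishes at $x_0,\dots,x_{i-1}$, and let $x_i$ maximize $|\ell_i|$ over $X^\sigma$.

If some maximum is zero, then $X^\sigma$ lies in a hyperplane. Otherwise $X^\sigma$ lies in the parallelepiped $\{|\ell_i|\le|\ell_i(x_i)|\text{ for all }i\}$. Its volume is $2^kk!$ times that of the simplex $x_0,\dots,x_k$, so $X^\sigma$ lies in an $O_d(1)$-dilate of this simplex. The learner thus obtains an ellipsoid with
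$$c_\sigma+E_\sigma\subseteq\mathrm{conv}X^\sigma\subseteq c_\sigma+CE_\sigma,\qquad 1\le C=O_d(1).$$

Suppose that for some $\sigma$, either $X^\sigma$ is empty, or it lies in a hyperplane, or $E_\sigma$ has width below a large constant. Then $O_d(1)$ lattice hyperplanes cover $X^\sigma$. By Fact 17(3), $P^\sigma$ is thin or empty. This is case (a).

Otherwise, choose the label $\sigma$ whose ellipsoid has the smaller volume. Take coordinates in which $c_\sigma+E_\sigma$ is the unit ball $B$. The covering radius is then tiny. For any $x$ with $|x|=2C$, the set $\mathrm{conv}(B\cup\{x\})$ contains the ball $B_x$ of radius $\frac14$ around $\frac34x$. This ball misses $CB$, so it contains no point of $X^\sigma$. As $P^\sigma$ is convex and $B_x$ contains lattice points, it follows that $S_F\subseteq P^\sigma\subseteq2CB$.

Next, $P^{-\sigma}\cap2CB$ has volume $\gtrsim1$. If $P\cap F\subseteq2CB$, this follows from the choice of $\sigma$. If not, some $B_x$ lies in $P\cap2CB$. Its lattice points all have label $-\sigma$, and their convex hull contains a ball of radius $\frac18$.

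Being convex, $P^{-\sigma}\cap2CB$ therefore contains a ball of some radius $r$ with $1\gtrsim r\gtrsim1$, and we may take $r\le1$. The segment from its center to the origin crosses $H$ at a point whose $r$-neighborhood in $F$ lies in $P$.

The learner asks for the labels of a fine net of $O_d(1)$ data points in $2CB$. Among them are two oppositely labeled points at distance at most $r/10$, one of which, $o$, satisfies $o+\frac{2r}5B\subseteq P$. Taking $E=\frac r{10}B$ gives case (b). ∎

**Lemma 12 (Slicing).** *Suppose that the learner knows a thin symmetric convex body $D\supseteq S_F-S_F$, and let $p\in L^*$ attain its width. With four mistakes, the learner labels all of $X\cap F$ outside $O_d(1)$ lattice flats parallel to $V\cap p^\perp$.*

*Proof.* On $S_F$, the function $p\cdot x$ takes values in an interval $[a,b]$ of length $O_d(1)$. The parts of $P\cap F$ with $p\cdot x<a$ and with $p\cdot x>b$ are convex and miss $H$. So each has a constant label.

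Ask for the label of the lowest point, and sweep upward with that label. Do the same from the top. Every point that is still unlabeled has $p\cdot x\in[a,b]$. ∎

The next lemma is the only place where we use that $P$ is a ball. Let $Q$ be the Euclidean unit ball of $V\cap w^\perp$. If $P$ is a ball and $S_F\neq\emptyset$, then $S_F-S_F=\mathrm{diam}(S_F)\,Q$.

**Lemma 13 (Slices of a Ball).** *Let $P$ be a ball and $\dim F\ge2$. With $O_d(1)$ mistakes, the learner either labels all of $X\cap F$, or finds a number $\rho_F\ge\mathrm{diam}\,S_F$ and one of the following.*

* *(a) A thin symmetric convex body $D_F\supseteq\rho_FQ$.*
* *(b) A foothold $(o,E)$ with $\rho_FQ\subseteq O_d(1)E$.*

*Proof.* After one query and one sweep, either $X\cap F$ is labeled or the learner knows a point of each label. In the latter case, apply Lemma 11.

In its case (b), each side of $H$ in $P\cap F$ contains a translate of $E$. The smaller side is a cap of diameter $\mathrm{diam}\,S_F$. Hence $\mathrm{diam}\,E\le\mathrm{diam}\,S_F\lesssim\mathrm{diam}\,E$. Let $\rho_F$ be a large constant times $\mathrm{diam}\,E$. Then $\rho_FQ\subseteq O_d(1)(S_F-S_F)\subseteq O_d(1)E$.

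In its case (a), let $C_1$ be the bound on the width of $P^\sigma$. Let the ball $P\cap F$ have center $c$ and radius $R$. If its width is at most $2C_1$, take $\rho_F=2R$, and let $D_F$ be the ball of radius $2R$.

Otherwise $P^\sigma$ contains no ball of radius $R/2$. So it is a cap of some angular radius $\psi<\pi/2$. Let $\nu$ be the unit vector from $c$ toward a known point of $X^\sigma$. It is within angle $\psi$ of the axis of the cap. Define
$$D_a=\{v\in V:|v|\le2aR,\ |\nu\cdot v|\le2a^2R\}.$$
For $a\ge\psi$ we have $D_a\supseteq2aR\,Q$ and $2aR\ge\mathrm{diam}\,S_F$.

The cap has base radius $\asymp\psi R$ and height $\asymp\psi^2R$. Hence $D_\psi\subseteq O(1)(P^\sigma-P^\sigma)$, and the width of $D_\psi$ is at most a constant $C_2$. The learner takes the largest $a\le2$ for which $D_a$ has width at most $C_2$. Then $a\ge\psi$, so $\rho_F=2aR$ and $D_F=D_a$ are as required. ∎

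### 3.4 Putting Everything Together: Proof of Theorem 8

**General Convex Sets.** On a flat $F$ of dimension at least two, apply Lemma 11. In case (b), continue with Proposition 10 for $D=E$, and then with Lemma 12 for an $O_d(1)$-dilate of $D'$. In both cases, after $O_d(\log\log N)$ mistakes, the undetermined points lie in $O_d(1)$ lattice flats of lower dimension. A line costs two mistakes. The first bound follows by induction on the dimension.

**Balls.** The learner maintains a subspace $V$, a list of $O_d(1)$ lattice flats parallel to $V$, and a symmetric convex body $D\subset V$. The listed flats contain all unlabeled points, and $D\supseteq S_F-S_F$ for each of them. Initially $V=\mathbb R^d$ and $D=P-P$.

While $\dim V\ge2$, the learner applies Lemma 13 to every listed flat and discards the finished ones. It picks the remaining flat $F$ with the largest $\rho_F$.

* In case (a), it sets $\tilde D=D\cap D_F$.
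* In case (b), we have $E\cap w^\perp\subseteq S_F-S_F\subseteq D$. The learner applies Proposition 10 to $D\cap E$ and obtains $D'$. For a large constant $C$ we have $CD'\supseteq\rho_FQ$. It sets $\tilde D=D\cap CD'$.

In both cases $\tilde D$ is thin. By the choice of $F$, it contains $S_G-S_G$ for *every* listed flat $G$. So Lemma 12 applies to all of them with the same $p$. The learner replaces $V$ by $V\cap p^\perp$ and $D$ by $\tilde D\cap p^\perp$.

This stage costs $O(d)(\Phi(D)-\Phi(\tilde D)+J)+O_d(1)$ mistakes. There are fewer than $d$ stages, and the potential drops sum to at most $d(J+3)$. The total is $O(d^2J)+O_d(1)$, which is the claimed bound. ∎

## 4 A Lower Bound for All Well-Spread Datasets

For unit vectors $x,y$, let $\rho(x,y)=\sqrt{1-(x\cdot y)^2}$ be the sine of their angle.

**Definition 14 (Spread).** A set of $n$ unit vectors is *$(s,\kappa)$-spread* if, for every $\delta>0$, at most $\kappa\delta^sn^2$ ordered pairs $x\ne y$ have $\rho(x,y)\le\delta$.

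**Theorem 15 (Lower Bound for Well-Spread Data).** *Let $X$ be $(s,\kappa)$-spread with $s>1$, in any dimension. For every randomized learner there is a homogeneous halfspace on which, with probability at least $99\%$, the number of mistakes is at least*
$$\frac{\ln\ln n}{\ln\frac{s+3}{s-1}}-O_{s,\kappa}(1).$$

For a lattice ball or a grid centered at the origin, map $x$ to the unit vector in direction $(x/N,1)$. Then $\rho\asymp|x-y|/N$, so the image is $(d,O_d(1))$-spread. This gives $\Omega(d\log\log N)-O_d(1)$ mistakes, and completes the case $d=2$ of Informal Theorem 2. By a volume argument, any $n$ unit vectors in $\mathbb R^d$ with pairwise $\rho\gtrsim n^{-1/(d-1)}$ are $(d-1,O_d(1))$-spread.

### 4.1 Roadmap of the Proof of Theorem 15

Draw $x$ uniformly from $X$, and draw $w$ from the standard Gaussian distribution on $x^\perp$. Almost surely, $w$ labels every point other than $x$. Both labels of $x$ are realized by perturbations of $w$.

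Fix a deterministic learner. Its runs on these two labelings agree until it picks $x$. Let $\tau$ be the number of mistakes before that moment, and put $a_t=\Pr[\tau<t]$. Then $a_t$ is the normalized surface area of the partition of the weight space created by the first $t$ mistakes. We use the divergence theorem to show that it grows slowly.

### 4.2 Proof of Theorem 15

**Lemma 16 (Growth of the Surface Area).** *If $\max(a_t,1/n)\le a\le1$, then $a_{t+1}\le O_{s,\kappa}\big(a^{(s-1)/(s+3)}\big)$.*

*Proof.* Put $r=1/(an)\le1$ and $\chi(z)=\max(0,1-|z|/r)$. For a target $v$, let $y$ be the point of the $(t+1)$-st mistake, and set
$$\phi(v)=\mathrm{sign}(v\cdot y)\,\chi(v\cdot y)\,y.$$
If there is no such mistake, set $\phi(v)=0$.

On each open cell of the arrangement $\{x^\perp:x\in X\}$, the field $\phi$ is Lipschitz. It satisfies $|\phi|\le1$, $v\cdot\phi\le r/4$ and $\mathrm{div}\,\phi\ge-1/r$. Let $\phi^\pm$ be its limits on the two sides of $x^\perp$. Apply the divergence theorem on each cell to $\phi$ times the Gaussian density, and sum over the cells:
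$$\frac n{\sqrt{2\pi}}\,\mathbf E_{x,w}\big[x\cdot(\phi^+-\phi^-)\big]=\mathbf E_{v\sim N(0,I)}\big[v\cdot\phi-\mathrm{div}\,\phi\big]\le\frac r4+\frac1r.$$
So the jump $x\cdot(\phi^+-\phi^-)$ has expectation at most $4a$. There are three cases.

* If $\tau>t$, the two runs have the same $(t+1)$-st mistake, and the jump is $0$.
* If $\tau<t$, the jump is at least $-2$.
* If $\tau=t$, then $x$ is the $(t+1)$-st mistake on exactly one side, and that side contributes $1$. The jump is at least $G=1-\max_{y\ne x}\chi(w\cdot y)\,|x\cdot y|\ge0$.

Hence $\mathbf E[G\,\mathbf 1\{\tau=t\}]\le6a$. For $\delta\in(0,1]$, Markov's inequality gives
$$a_{t+1}\le a+12a/\delta^2+\Pr[G<\delta^2/2].$$

If $G<\delta^2/2$, then some $y\ne x$ has $\rho(x,y)\le\delta$ and $|w\cdot y|\le r\delta^2/2$. Given $x$, the variable $w\cdot y$ is Gaussian with standard deviation $\rho(x,y)$. A union bound and partial summation give
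$$\Pr[G<\delta^2/2]\le\frac{r\delta^2}n\sum_{x\ne y:\ \rho(x,y)\le\delta}\frac1{\rho(x,y)}\le\frac{\kappa s}{s-1}\cdot\frac{\delta^{s+1}}a.$$
Choosing $\delta=a^{2/(s+3)}$ proves the lemma. ∎

Let $\gamma=(s-1)/(s+3)$. Since $a_0=0$, induction gives $a_t\le O_{s,\kappa}(n^{-\gamma^t})$. So $a_t\le0.01$ whenever $t\le\ln\ln n/\ln(1/\gamma)-O_{s,\kappa}(1)$. The distribution of the target does not depend on the learner. Averaging over the learner's random bits therefore yields the fixed target of Theorem 15. ∎

## Appendix A: Preliminaries and Notation

Let $L$ be a lattice of rank $k\le d$, and let $D$ be a symmetric convex body in its span. We identify $D$ with the norm whose unit ball it is.

* The $i$-th *minimum* $\lambda_i$ is the least $\lambda$ such that $\lambda D$ contains $i$ linearly independent vectors of $L$.
* The *covering radius* is the least $\mu$ such that every translate of $\mu D$ in the span meets $L$.
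* The *dual lattice* $L^*$ consists of the linear functionals that take integer values on $L$.
* The *lattice width* of a compact convex set $A$ is the infimum of $\max_Ap-\min_Ap$ over nonzero $p\in L^*$.

**Fact 17.**

1. *We have $\prod_i\lambda_i\asymp\det L/\mathrm{vol}\,D$. Moreover, $L$ has a basis, called reduced, whose $i$-th vector has norm $\asymp\lambda_i$.*
2. *We have $\mu\asymp\lambda_k\asymp1/\mathrm{width}(D)$.*
3. *If a convex set $A$ has large width, then $\mathrm{width}(\mathrm{conv}(A\cap L))\gtrsim\mathrm{width}(A)$.*

Parts 1 and 2 are Minkowski's second theorem and the standard basis and transference theorems [Cas59].

For part 3, John's theorem gives an ellipsoid $x+E\subseteq A$ with $\mathrm{width}(E)\gtrsim\mathrm{width}(A)$. By part 2, the covering radius for $E$ is at most $\frac14$. Each translate of $E/4$ that touches the boundary of $x+E$ from inside then contains a lattice point. Hence the convex hull of the lattice points of $x+E$ contains $x+E/2$.

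## Appendix B: Random Datasets Cost $O(d\log\log n)$ Mistakes for Every Target

The guarantee of [DKTZ23] is for a target that is fixed before the data are drawn. To compare it with Theorem 4, we record a version that holds for all targets at once.

**Proposition 18.** *Let $X$ consist of $n$ independent uniform points of the sphere. With probability $1-o(1)$, some deterministic learner makes $O(d\log\log n)+O_d(1)$ mistakes on every homogeneous halfspace.*

*Proof.* Labels depend only on directions, so we may take the points to be uniform in the ball of radius $2$. The labels of a fine net of $O_d(1)$ points give orthonormal coordinates $(y,z)$ in which the target is $\mathrm{sign}(z-g(y))$, with $|g|\le\frac1{10}$ on the unit ball.

Consider the sets $\{|y-y_0|\le\eta,\ 0<z-g(y)\le\eta\delta\}$ of Lemma 9. They lie in the ball and have volume $\asymp\eta^d\delta$. Over all parameters and coordinate systems, they form a family of VC dimension $O_d(1)$. By the ε-net theorem [HW87], with probability $1-o(1)$, every such set of volume at least $C_d\ln n/n$ contains a data point.

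Put $m=\delta n/\ln n$. While $m$ is large, Lemma 9 applies with $\eta\asymp m^{-1/d}$ and replaces $m$ by $m^{1-1/(4d)}$. So $m=O_d(1)$ after $O(d\log\log n)$ sweeps.

The undetermined points then lie in a slab of width $O_d(\ln n/n)$. By a Chernoff bound and a union bound over a polynomial-size net of slabs, with probability $1-o(1)$ every such slab contains $O_d(\ln n)$ data points. The halving algorithm [Lit88] labels these with $O(d\log\log n)+O_d(1)$ mistakes. ∎
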